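# A Short Proof of Exponential Convergence in Electric Vehicle Smart Charging

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed price update that coordinates a fleet of electric vehicles with strongly convex quadratic costs, compact convex charging constraints and an affine price. Grammatico's theorem asserts that this update converges exponentially, at a rate that does not depend on the size of the fleet. We give a self-contained proof of exponential convergence that consists of one expanded square, the triangle inequality and Banach's fixed-point theorem. The same lines yield existence and uniqueness of the equilibrium price, the exact worst-case rate, and the exact range of step sizes for which convergence is guaranteed. The constants in the original statement are not valid for all the parameters that it allows. We prove the original estimate for every choice of parameters for which it is true, and give scalar counterexamples for every other choice.

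## 1 Introduction

A fleet of plug-in electric vehicles (PEVs) can be coordinated through prices alone. A control unit announces a price, each vehicle selects its cheapest feasible schedule, and the unit revises the price in view of the average demand [1]. Since this loop may oscillate, it is natural to move the price only part of the way towards its revised value. Such relaxed updates were analyzed in [2, 3].

Grammatico [4, Theorem 6.1], see also [5], states that a constant relaxation gives global exponential convergence for heterogeneous quadratic costs and general compact convex constraints. The proof in [4] writes each response as a projection in a weighted norm, and converts between norms to obtain a Lipschitz constant. It then shows that the price mapping is strongly pseudo-contractive, and invokes an existence theorem and a rate theorem for that class of mappings.

We replace this chain by one observation: *the price plus a suitable multiple of a vehicle's response is a nonexpansive function of the price*. The update is a linear combination of these functions and the identity, plus a constant, so its Lipschitz constant can be read off the coefficients.

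The statement in [4] also needs two corrections. Its rate does not depend on the step size, although the step size may be arbitrarily small. Its step bound rests on an incorrect Lipschitz constant, and can produce a periodic orbit. Hence the statement cannot be proved verbatim. We prove a sharp version (Theorem 1), and deduce the original estimate for exactly those parameters for which it holds (Corollary 1).

The ideas that we use are classical. The nonexpansive function above is a reflection in the sense of Minty [6], see [7, Chapter 4]. Its nonexpansiveness is equivalent to cocoercivity of the negated response, which appears for aggregative games in [8, Lemma 1]. Decompositions into multiples of the identity and of a nonexpansive mapping are studied by Giselsson and Moursi [9].

The shortest alternative known to us passes to convex conjugates, shows that the update is a gradient step on a smooth, strongly convex dual function, and applies the contraction estimate for gradient descent [10, Fact 3]. That route gives the same factor as ours, so we do not claim the factor as new. Our contribution is a proof that needs neither the duality nor that estimate, together with the correction of [4]. The proof works with one vehicle at a time, and uses no projections, weighted norms or preliminary Lipschitz bound.

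Section 2 sets up the model, Section 3 states the results, and Section 4 evaluates them on two examples. Sections 5 and 6 contain closing comments. All results are proved in the Appendix.

### Basic Notation

We write $\|\cdot\|$ for the Euclidean norm and $I$ for the identity matrix. For symmetric matrices, $A\preccurlyeq B$ means that $B-A$ is positive semidefinite.

### Operator Theory Notation

The identity mapping is $\mathrm{Id}$. A mapping $f:\mathbb R^n\to\mathbb R^n$ is $r$-Lipschitz if $\|f(x)-f(y)\|\le r\|x-y\|$ for all $x,y$. It is nonexpansive if this holds with $r=1$, and a contraction if it holds with some $r<1$. Banach's theorem says that a contraction of $\mathbb R^n$ has exactly one fixed point.

## 2 Price-Based Charging for Fleets of Plug-in Electric Vehicles

### 2.1 Problem Statement

We use the model of [4], with $N$ agents and $n$ charging intervals. Given a price $\rho\in\mathbb R^n$, agent $i$ selects the schedule

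$$u^{i\star}(\rho):=\arg\min_{y\in\mathcal U^i}\ \tfrac12y^\top Q^iy+(c^i+\rho)^\top y. \tag{1}$$

**Standing Assumption 1** *Constraints.* Each set $\mathcal U^i\subset\mathbb R^n$ is nonempty, compact and convex. □

**Standing Assumption 2** *Costs.* Each $c^i$ belongs to $\mathbb R^n$, and each $Q^i$ is symmetric with $\underline qI\preccurlyeq Q^i\preccurlyeq\overline qI$, where $0<\underline q\le\overline q$. □

The minimizer in (1) exists by compactness and is unique by strict convexity. For given $a>0$ and $b,d\in\mathbb R^n$, the aggregation and pricing mappings are

$$\mathcal A(\rho):=\frac1N\sum_{i=1}^Nu^{i\star}(\rho),\qquad \mathcal P(z):=a(d+z)+b.$$

An equilibrium price is a fixed point of $\mathcal P\circ\mathcal A$. To compute one, the control unit fixes a step size $\lambda>0$ and runs the Krasnoselskij iteration

$$\rho(t+1)=\mathcal T_\lambda(\rho(t)),\qquad \mathcal T_\lambda:=(1-\lambda)\,\mathrm{Id}+\lambda\,\mathcal P\circ\mathcal A. \tag{2}$$

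For every $\lambda>0$, the mappings $\mathcal T_\lambda$ and $\mathcal P\circ\mathcal A$ have the same fixed points.

### 2.2 On the Original Convergence Estimate

Define

$$\ell:=\frac{a\,\overline q}{\underline q},\qquad \lambda_{\max}:=\frac1{2(3+3\ell+\ell^2)},\qquad \beta:=1-\frac{\lambda_{\max}}2. \tag{3}$$

Theorem 6.1 of [4] asserts that, for every $\lambda\in(0,\lambda_{\max}]$ and every $\rho(0)$, the iterates (2) and the equilibrium price $\bar\rho$ satisfy

$$\|\rho(t+1)-\bar\rho\|\le\beta^t\,\|\rho(0)-\bar\rho\| \tag{4}$$

for all $t$ from some index $\bar t\ge0$ on.

## 3 Exponential Convergence of the Price Update

The convergence of (2) is governed by

$$L:=\frac a{\underline q},\qquad r(\lambda):=\max\{1-\lambda,\ \lambda(1+L)-1\}. \tag{5}$$

**Theorem 1** (Exponential convergence) *The mapping $\mathcal P\circ\mathcal A$ has a unique fixed point $\bar\rho$. For every $\lambda>0$, the mapping $\mathcal T_\lambda$ is $r(\lambda)$-Lipschitz, and the iterates (2) satisfy*

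$$\|\rho(t)-\bar\rho\|\le r(\lambda)^t\,\|\rho(0)-\bar\rho\|\qquad\text{for all }t\ge0,\ \rho(0)\in\mathbb R^n. \tag{6}$$

*In particular, they converge exponentially if $\lambda<2/(1+L)$, and the rate $r(\lambda)$ equals $1-\lambda$ if $\lambda\le2/(2+L)$.* □

The rate depends on $\lambda$ and $a/\underline q$ only, and not on $N$, $n$, $\overline q$ or the constraint sets. It is smallest at $\lambda=2/(2+L)$, where it equals $L/(2+L)$. Neither the rate nor the range of step sizes can be improved.

**Proposition 1** (Sharpness) *Fix $a>0$, $0<\underline q\le\overline q$, $N\ge1$ and $\lambda\in(0,1)$. There is an instance with $n=1$, and an initial price $\rho(0)\ne\bar\rho$, such that:*

1. *if $\lambda<2/(1+L)$, then (6) is an equality for all $t$;*
2. *if $\lambda\ge2/(1+L)$, then the iterates (2) alternate between two distinct prices.* □

These two results settle the estimate (4) completely.

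**Corollary 1** (The original estimate) *Fix $a,\underline q,\overline q$ and $\lambda\in(0,\lambda_{\max}]$.*

1. *If*
$$\frac{\lambda_{\max}}2\le\lambda\le\frac{1+\beta}{1+L}, \tag{7}$$
*then (4) holds for every instance, every $\rho(0)$ and every $t\ge0$, even with $\beta^{t+1}$ in place of $\beta^t$.*
2. *If (7) fails, then there are an instance and an initial price that violate (4) for all large $t$.*
3. *If $\overline q\ge1/12$ or $L\le10$, then (6) holds with $r(\lambda)=1-\lambda$ on the whole interval $(0,\lambda_{\max}]$. In particular, the step $\lambda_{\max}$ gives the rate $1-\lambda_{\max}<\beta$. The same is true for arbitrary parameters if $\ell$ in (3) is replaced by any number at least $L$.* □

**Remark 1** *The Lipschitz constant.* The number $\ell$ is meant in [4] to be a Lipschitz constant of $\mathcal P\circ\mathcal A$. However, the computation of the Lipschitz constant in [4, Lemma 6.1] drops the factor $(Q^i)^{-1}$ from the argument of the projection. The constant that is valid for all instances is $L$, since $r(1)=L$.

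Suppose that $\ell$ happens to be a Lipschitz constant for a particular instance. Then the step bound of [4] is valid for that instance, by Zarantonello's classical computation [11], see also [10, Fact 5]. Indeed, inequality (8) below gives $(\rho-\sigma)^\top(\mathcal A(\rho)-\mathcal A(\sigma))\le0$. Thus, for $0<\lambda\le\lambda_{\max}$,

$$\|\mathcal T_\lambda(\rho)-\mathcal T_\lambda(\sigma)\|^2\le\big((1-\lambda)^2+\lambda^2\ell^2\big)\|\rho-\sigma\|^2\le(1-\lambda/2)^2\|\rho-\sigma\|^2,$$

where the last step uses $\lambda(1+\ell^2)\le1/2$. At $\lambda=\lambda_{\max}$ this is the rate $\beta$. □

**Remark 2** *Varying step sizes.* If $\rho(t+1)=\mathcal T_{\alpha_t}(\rho(t))$ with $\alpha_t>0$, Theorem 1 gives

$$\|\rho(t+1)-\bar\rho\|\le r(\alpha_t)\,\|\rho(t)-\bar\rho\|.$$

If $\alpha_t=\lambda$ for $t\ge\bar t$, then (6) holds with time counted from $\bar t$. If $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, then eventually $r(\alpha_t)=1-\alpha_t\le e^{-\alpha_t}$, so $\rho(t)\to\bar\rho$. This recovers the convergence of the Mann iteration [4, Corollary 6.1]. □

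## 4 Illustrative Numerical Examples

First, let $n=1$, $a=1$, $Q^i=\underline q=\overline q=1/27$, $c^i=b=d=0$ and $\mathcal U^i=[-1,1]$. Then $\ell=1$ and $\lambda_{\max}=1/14$. For $|\rho|\le1/27$, every agent responds with $-27\rho$, so

$$\mathcal T_{1/14}(\rho)=\tfrac{13}{14}\rho-\tfrac{27}{14}\rho=-\rho.$$

Starting from $\rho(0)=1/27$, the step $\lambda_{\max}$ therefore gives $\rho(t)=(-1)^t/27$, which does not converge.

Second, consider the simulations in [4, Section 6.4]. There $a=0.038$, and the quadratic term of the cost is $q^i\|y\|^2$ with $q^i\in[0.003,0.005]$. Thus $Q^i=2q^iI$, and we may take $\underline q=0.006$ and $\overline q=0.01$. This gives $L=19/3\le10$, so Corollary 1(3) applies. The step $\lambda_{\max}\approx0.1565$ used there has the guaranteed rate $0.8435$, compared with $\beta\approx0.9217$. The step $2/(2+L)=0.24$ has the guaranteed rate $0.76$.

## 5 Conclusion

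For strongly convex quadratic costs, compact convex constraints and an affine price, the relaxed update is a contraction whenever $0<\lambda<2/(1+a/\underline q)$. This fact follows directly from the agents' optimality conditions. It gives the equilibrium, its uniqueness and the sharp worst-case rate at once.

## 6 Outlook: Joint Constraints

The constraints that couple the agents in [4, Section 6.6] are not covered here. The update of their multiplier has no counterpart of the damping term $-\lambda\,\mathrm{Id}$ in (2), so the argument below does not by itself give a contraction in that setting.

## Appendix

### Proof of Theorem 1

We claim that $R^i:=\mathrm{Id}+2\underline q\,u^{i\star}$ is nonexpansive. Let $u=u^{i\star}(\rho)$ and $v=u^{i\star}(\sigma)$. Since $\mathcal U^i$ is convex, first-order optimality in (1) gives

$$(Q^iu+c^i+\rho)^\top(u-v)\le0,\qquad (Q^iv+c^i+\sigma)^\top(v-u)\le0.$$

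Adding these inequalities and using $\underline qI\preccurlyeq Q^i$, we obtain

$$\|R^i(\rho)-R^i(\sigma)\|^2-\|\rho-\sigma\|^2=4\underline q\,(u-v)^\top\big(\rho-\sigma+\underline q\,(u-v)\big)\le0, \tag{8}$$

as claimed. Substituting $a\,u^{i\star}=\frac L2(R^i-\mathrm{Id})$ into (2) gives

$$\mathcal T_\lambda(\rho)=\Big(1-\lambda-\frac{\lambda L}2\Big)\rho+\frac{\lambda L}2\cdot\frac1N\sum_{i=1}^NR^i(\rho)+\lambda(ad+b).$$

By the triangle inequality, $\mathcal T_\lambda$ is Lipschitz with constant

$$\Big|1-\lambda-\frac{\lambda L}2\Big|+\frac{\lambda L}2=r(\lambda).$$

This constant is below $1$ for $0<\lambda<2/(1+L)$, and equals $1-\lambda$ for $\lambda\le2/(2+L)$. Banach's theorem, applied with one such $\lambda$, gives the unique fixed point $\bar\rho$ of $\mathcal P\circ\mathcal A$. Every $\mathcal T_\lambda$ fixes $\bar\rho$, so (6) follows by induction on $t$. ∎

### Proof of Proposition 1

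Take $n=1$, $Q^i=\underline q$ and $c^i=b=d=0$. In both instances below, $\bar\rho=0$.

If $\lambda\le2/(2+L)$, let $\mathcal U^i=[0,1]$ and $\rho(0)=1$. The response to a positive price is $0$, so $\rho(t)=(1-\lambda)^t=r(\lambda)^t$.

Otherwise, let $\mathcal U^i=[-1,1]$. Then

$$\mathcal T_\lambda(\rho)=\begin{cases}\big(1-\lambda(1+L)\big)\rho,&|\rho|\le\underline q,\\[2pt] (1-\lambda)\rho-\lambda a\operatorname{sign}\rho,&|\rho|\ge\underline q.\end{cases}$$

If $2/(2+L)<\lambda<2/(1+L)$, the first line equals $-r(\lambda)\rho$ with $0<r(\lambda)<1$. Hence $\rho(0)=\underline q$ gives $\rho(t)=(-r(\lambda))^t\,\underline q$.

If $\lambda\ge2/(1+L)$, then $p:=\lambda a/(2-\lambda)\ge\underline q$, and the second line gives $\mathcal T_\lambda(\pm p)=\mp p$. Take $\rho(0)=p$. ∎

### Proof of Corollary 1

Condition (7) says exactly that $r(\lambda)\le\beta$, so part 1 follows from (6).

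If $r(\lambda)>\beta$, take the instance from Proposition 1. It satisfies $|\rho(t)-\bar\rho|=s^t|\rho(0)-\bar\rho|\ne0$ with $s=\min\{r(\lambda),1\}>\beta$. Since $s^{t+1}>\beta^t$ for all large $t$, part 2 follows.

For part 3, the inequality $\lambda_{\max}\le2/(2+L)$ is equivalent to $L\le10+12\ell+4\ell^2$. This holds if $L\le10$. It holds if $\overline q\ge1/12$, because then $L=\ell/\overline q\le12\ell$. It also holds if $\ell$ is replaced by a number at least $L$. In each case Theorem 1 gives $r(\lambda)=1-\lambda$ on $(0,\lambda_{\max}]$. ∎
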